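# SHARPNESS, A PFAFFIAN OBSTRUCTION, AND COMPUTATIONAL HARDNESS FOR THE VORTICITY-IMMUNE VARIANCE FLOOR OF FINITE MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\sigma_*^2(f)$ be the infimum of the asymptotic variance of an observable $f$ over all circulations, of unrestricted size, added to a reversible generator on a graph $G$. Eriksson bounded $\sigma_*^2(f)$ below by the variance of the vorticity-immune part of $f$, proved equality on factor-critical and complete graphs, and asked whether this floor is always attainable. How far does the equality extend, and what can replace it when it fails?

First, we prove equality for every observable whenever each 2-connected block of $G$ is series–parallel or has a circulation whose kernel exceeds the immune space by at most one dimension. This covers all Hamiltonian and all matching-covered graphs. Second, we show that equality fails as soon as both conditions are relaxed. On a 10-vertex subdivision of $K_4$, where the excess is two, an explicit observable has floor zero while $\sigma_*^2(f)$ is exactly one ninth of its reversible variance. Equality also fails on a 9-vertex graph with no non-zero immune observable. Third, on 2-connected non-bipartite graphs with unit conductances, where the floor vanishes identically, deciding whether $\sigma_*^2(f)=0$ is $\exists\mathbb R$-complete. On the same class it is NP-hard to distinguish observables whose variance can be removed entirely from those that retain a fixed positive fraction of it under every circulation.

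*2020 Mathematics Subject Classification.* Primary 60J27, 05C50; Secondary 14P10, 68Q17.

*Key words and phrases.* Asymptotic variance, vorticity, edge energies, ear decomposition, existential theory of the reals.

## 1. Introduction

A circulation added to a reversible Markov chain can only lower asymptotic variances [11], so it is natural to look for the best circulation for a given observable. For diffusions this problem is studied in [6]. We study it on a finite graph, in the framework of Eriksson [7].

Let $G=(V,E)$ be a connected simple graph on $n\ge2$ vertices, with conductances $w_{xy}>0$, weighted Laplacian $\Delta$, and a positive probability vector $\pi$. Put $D_\pi=\operatorname{diag}(\pi)$, $L=-D_\pi^{-1}\Delta$ and $\mathcal E(u)=u^\top\Delta u$. The space $\mathcal Z_1(G)$ of *circulations* consists of the real skew-symmetric matrices $J$ supported on $E$ with $J\mathbf 1=0$. For $f$ of $\pi$-mean zero, define

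$$\sigma^2(f,Q)=2\langle f,(-Q)^{-1}f\rangle_\pi,\qquad \sigma_*^2(f)=\inf_{J\in\mathcal Z_1(G)}\sigma^2(f,L+D_\pi^{-1}J).$$

As in the large-vorticity results of [7], the size of $J$ is unrestricted, so $L+D_\pi^{-1}J$ may have negative off-diagonal entries. Our variance lower bounds hold in particular for genuine Markov generators. The sharpness and complexity statements concern the unrestricted problem.

The *immune space* is $\mathcal I(G)=\bigcap_J\ker J$. Theorem 3.1(c) of [7] gives the *immune floor*

$$\sigma_*^2(f)\ \ge\ \sigma_{\rm imm}^2(f):=2\sup_{u\in\mathcal I(G)}\{2\langle f,u\rangle_\pi-\mathcal E(u)\}.\tag{1}$$

Call $G$ *floor-sharp* if equality holds for every $f$. Factor-critical graphs and even complete graphs are floor-sharp by [7], which also reports numerical attainment on all graphs tested. Its Open Question 2 asks whether

$$\mathcal C(G):=\bigcup_{J\in\mathcal Z_1(G)}\operatorname{im}J\quad\text{always equals}\quad\mathcal I(G)^\perp.\tag{2}$$

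Read literally, (2) fails for the simple reason that $\mathcal C(G)$ need not be closed (Remark 3.3). The variance problem depends only on the closure, and it raises three questions:

1. *Sharpness:* How far beyond the known cases does equality hold in (1)?
2. *Obstructions:* Can an observable with no immune part resist variance collapse?
3. *Complexity:* Is there an efficiently computable formula for $\sigma_*^2(f)$?

To state the answers, define the *excess*

$$\xi(G)=\min_{J\in\mathcal Z_1(G)}\dim\ker J-\dim\mathcal I(G).$$

For a 2-connected graph with circulation nullity $\nu_{\rm circ}=\min_J\dim\ker J-1$, the excess is $\nu_{\rm circ}-1$ in the bipartite case and $\nu_{\rm circ}$ otherwise.

**Overview of Main Results.**

- **Sharpness up to Excess One (Theorem 3.1).** If every 2-connected block of $G$ is series–parallel or has excess at most one, then $G$ is floor-sharp for all $w$ and $\pi$.
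- **A Pfaffian Obstruction at Excess Two (Theorem 4.1).** Two subdivisions of $K_4$, both of excess two, are not floor-sharp. With unit conductances, one carries an observable with $\sigma^2_{\rm imm}(f)=0$ and $\sigma_*^2(f)=\frac19\sigma^2(f,L)$. The other has $\mathcal I(G)=\operatorname{span}(\mathbf 1)$.
- **Hardness of the True Floor (Theorem 6.1).** On 2-connected non-bipartite graphs with unit conductances and uniform $\pi$, deciding $\sigma_*^2(f)=0$ is complete for the existential theory of the reals. Approximating $\sigma_*^2(f)/\sigma^2(f,L)$ within some absolute additive constant is NP-hard.

Our method treats $Jv$ as a sum of edge energies in an electrical network. When all prescribed energies are positive, Abrams and Kenyon [2] showed that every solution of the corresponding Dirichlet problem is real; see also Varchenko [13]. The polynomial behind Theorem 4.1 is the Wheatstone-bridge discriminant computed in [2, §2.2]. Betti et al. [4] study discriminants and non-real solutions of the related graphical scattering equations. The new points here are the sharpness theorem, the exact variance gap, and the networks of Section 5, which enforce algebraic equations even along degenerating sequences of currents and potentials.

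We use three results of [7].

- **(E1)** [7, Theorem 2.1(b)] As $|\gamma|\to\infty$, $\sigma^2(f,L+\gamma D_\pi^{-1}J)$ decreases to $2\sup_{u\in\ker J}\{2\langle f,u\rangle_\pi-\mathcal E(u)\}$.
- **(E2)** [7, Theorem 3.1(a)] For 2-connected $G$, the space $\mathcal I(G)$ consists of the constants if $G$ is non-bipartite. If $G$ is bipartite, it consists of the functions constant on each color class.
- **(E3)** [7, Theorem 4.2(a)] A connected graph has a circulation with kernel $\operatorname{span}(\mathbf 1)$ if and only if it can be built from one vertex by adding open or closed ears of odd length.

## 2. Edge Energies, Scale Separation, and an Exact Distance Formula

Let $H$ be a multigraph with a reference orientation. A circulation $j\in\mathbb R^{E(H)}$ and a potential $v\in\mathbb R^{V(H)}$ define *edge energies*

$$a_e=j_e(v_y-v_x)\qquad(e\text{ oriented from }x\text{ to }y).$$

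Write $\mathcal A(H)$ for the set of all such vectors and $\overline{\mathcal A}(H)$ for its closure. Summation by parts gives Tellegen's identity $\sum_ea_e=0$. A multigraph is *series–parallel* if it is a loop or arises from two parallel edges by repeatedly subdividing or doubling an edge. For 2-connected graphs, this is equivalent to having no $K_4$ minor [5]. Isolated vertices are ignored throughout.

Let $N$ be the unsigned vertex–edge incidence matrix of $G$. For $g\perp\mathbf 1$, put $\|g\|_{-1}^2=\sup_u\{2g\cdot u-\mathcal E(u)\}$.

A *network* $(H,P,\alpha)$ consists of a 2-connected simple graph $H$, a set $P$ of edges forming a connected spanning subgraph, and non-zero *targets* $(\alpha_e)_{e\in P}$. Edges outside $P$ are *free*. The associated graph $G$ is obtained by subdividing each $e\in P$ with a new vertex $z_e$. It carries unit conductances and uniform $\pi$. The associated observable is $f=-L\phi$, where $\phi(z_e)=\alpha_e/2$ and $\phi=0$ on $V(H)$.

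**Theorem 2.1** (Reduction to edge energies)**.**

(a) Distance formula. *We have $\mathcal C(G)=N\mathcal A(G)$. With $g=D_\pi f$,*

$$\sigma_*^2(f)=2\operatorname{dist}_{-1}(g,\mathcal C(G))^2,\qquad\sigma_{\rm imm}^2(f)=2\operatorname{dist}_{-1}(g,\mathcal I(G)^\perp)^2.$$

*Hence $G$ is floor-sharp if and only if $\mathcal C(G)$ is dense in $\mathcal I(G)^\perp$, a condition independent of $w$ and $\pi$. Also, $\sigma^2(f,L+\gamma D_\pi^{-1}J)\to0$ if and only if $g\in\operatorname{im}J$.*

(b) Scale separation. *For $S\subseteq E(H)$, the restriction $H|S$ and contraction $H/S$ satisfy $\overline{\mathcal A}(H|S)\times\overline{\mathcal A}(H/S)\subseteq\overline{\mathcal A}(H)$.*

(c) Series–parallel graphs. *If $H$ is series–parallel, then $\overline{\mathcal A}(H)=\{a:\sum_ea_e=0\}$.*

(d) Networks. *The graph and observable of a network satisfy*

$$\sigma^2(f,L)=\sum_{e\in P}\alpha_e^2,\qquad\sigma_*^2(f)=\inf_{a\in\mathcal A(H)}\sum_{e\in P}(a_e-\alpha_e)^2.\tag{3}$$

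*If some $a\in\mathcal A(H)$ agrees with $\alpha$ on $P$, then $D_\pi f\in\mathcal C(G)$. The graph $G$ is 2-connected, and it is non-bipartite if there is a free edge.*

*Proof of (a).* Since $J\mathbf 1=0$, we have $(Jv)_x=\sum_yJ_{xy}(v_y-v_x)=\sum_{e\ni x}a_e$.

For a subspace $K\ni\mathbf 1$, the quantity $\sup_{u\in K}\{2g\cdot u-\mathcal E(u)\}$ is the squared norm of the functional $g$ on $K/\operatorname{span}(\mathbf 1)$. By duality it equals $\operatorname{dist}_{-1}(g,K^\perp)^2$. Apply this to $K=\mathcal I(G)$ and to $K=\ker J$, using (E1) and $(\ker J)^\perp=\operatorname{im}J$.

*Proof of (b).* Take circulation–potential pairs $(j_1,v_1)$ on $(V(H),S)$ and $(j_2,v_2)$ on $H/S$. Lift $j_2$ to a circulation on $H$, and lift $v_2$ to a potential constant across the edges of $S$. As $\varepsilon\to0$, the energies of $(j_1+\varepsilon j_2,\ v_1+\varepsilon^{-1}v_2)$ tend to those of the first pair on $S$ and to those of the second pair elsewhere.

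*Proof of (c).* The claim is clear for a loop and for two parallel edges. When an edge with $a_e\neq0$ is subdivided, its energy can be split into any two summands by splitting the potential difference proportionally. When it is doubled, split the current instead. Since $a_e\ne0$ is an open dense condition on the hyperplane, induction applies.

*Proof of (d).* We have $g=\Delta\phi$, so $g(z_e)=\alpha_e$ and $\sigma^2(f,L)=2\mathcal E(\phi)=\sum_e\alpha_e^2$. Circulations $J$ on $G$ correspond to circulations $j$ on $H$, and $(Jv)(z_e)$ is the energy $a_e$ of $(j,v|_{V(H)})$.

Put $h=g-Jv$. Let $u(z_e)=(\alpha_e-a_e)/2$ and $u=0$ on $V(H)$. Testing with $u$ gives

$$2\|h\|_{-1}^2\ \ge\ \sum_{e\in P}(\alpha_e-a_e)^2,$$

with equality if $h=\Delta u$.

The vector $h-\Delta u$ has sum zero and is supported on $V(H)$. For $e=xy\in P$, increasing $v(z_e)$ by one adds $j_e(\delta_x-\delta_y)$ to $Jv$ and leaves $a$ unchanged. If $j$ is non-zero on all of $P$, these vectors span the zero-sum vectors on $V(H)$, because $P$ is connected and spanning. We can then arrange $h=\Delta u$. Such circulations are dense since $H$ is bridgeless, which proves (3).

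If $a=\alpha$ on $P$, then $j$ is automatically non-zero there, and we obtain $h=0$. Finally, subdivision preserves 2-connectivity, and a free edge together with a path in $P$ joining its ends gives an odd cycle of $G$. □

## 3. Sharpness of the Immune Floor up to Excess One

Theorem 2.1(b) lets us treat the ears of a graph separately, each on its own scale. At excess one this misses at most one direction of $\mathcal I(G)^\perp$. We recover that direction by placing two suitable ears on the same scale.

**Theorem 3.1** (Block criterion for sharpness)**.** *Suppose every 2-connected block $B$ of $G$ is series–parallel or satisfies $\xi(B)\le1$. Then $\sigma_*^2(f)=\sigma_{\rm imm}^2(f)$ for all $w$, $\pi$ and $f$.*

*Proof.* Currents and potential differences can be chosen independently on different blocks, and bridges carry no current. Thus $\mathcal C(G)=\sum_B\mathcal C(B)$. Taking spans gives $\mathcal I(G)^\perp=\sum_B\mathcal I(B)^\perp$. We may therefore assume that $G$ is 2-connected. Since $(N^\top u)_{xy}=u_x+u_y$, (E2) then says

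$$\mathcal I(G)=\{u:N^\top u\text{ is constant on }E\}.$$

Call an ordered partition $\mathcal P=(P_1,\dots,P_r)$ of $E$ a *chain* if every minor $(G|P_{\le i})/P_{<i}$ is series–parallel. Here $P_{\le i}=P_1\cup\dots\cup P_i$. Call it a *cycle chain* if all these minors are cycles, possibly of length one or two. Define

$$K(\mathcal P)=\{u:N^\top u\text{ is constant on each }P_i\}\ \supseteq\ \mathcal I(G).$$

By Theorem 2.1(b) and (c), $\overline{\mathcal A}(G)$ contains every vector whose sum on each part of a chain is zero. The image of this subspace under $N$ is $K(\mathcal P)^\perp$. It therefore suffices to find a chain with $K(\mathcal P)=\mathcal I(G)$. If $G$ is series–parallel, the one-part chain works. Assume from now on that $\xi(G)\le1$.

*Step 1: a cycle chain with $\dim K(\mathcal P)\le\min_J\dim\ker J$.* Choose $J$ with kernel of minimal dimension $d+1$. The functionals $u\mapsto u_x-u_y$, for $xy\in E$, span the dual of $\ker J/\operatorname{span}(\mathbf 1)$. Choose $d$ edges whose functionals form a basis. They form a forest $F$.

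Let $U$ be the space of potentials constant across the edges of $F$. It has codimension $d$, and $U\cap\ker J=\operatorname{span}(\mathbf 1)$. Hence $U+\ker J=\mathbb R^V$, so the restriction of the bilinear form $J$ to $U$ has kernel $\operatorname{span}(\mathbf 1)$. In the basis of indicators of the components of $(V,F)$, this restriction is a circulation on the simple graph underlying $G/F$. By (E3), $G/F$ has an odd ear decomposition $R_1,\dots,R_r$, in which loops and additional parallel edges are ears of length one.

Write $\beta(S)$ for the dimension of the cycle space of an edge set $S$ in $G$. Then $\beta(F\cup R_{\le i})=i$. Choose a cycle $C_i$ of $G$ with $R_i\subseteq C_i\subseteq F\cup R_{\le i}$, and set

$$P_i=C_i\setminus(C_1\cup\dots\cup C_{i-1})\ \supseteq\ R_i.$$

The cycles $C_i$ are linearly independent, so $\beta(P_{\le i})=i$. They form a basis of the cycle space of the bridgeless graph $G$, so they cover $E$. The cycle space of $(G|P_{\le i})/P_{<i}$ is one-dimensional and is spanned by the image of $C_i$, whose support is all of $P_i$. Thus $\mathcal P$ is a cycle chain.

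Any $u\in K(\mathcal P)\cap U$ descends to $G/F$ and is 2-periodic along each ear. On an odd ear, every value is then equal to one of the two end values. By induction $u$ is constant. Hence $\dim K(\mathcal P)\le d+1\le\dim\mathcal I(G)+1$.

*Step 2: merging two parts.* We may assume $K(\mathcal P)=\mathcal I(G)\oplus\operatorname{span}(\chi)$ with $\chi\neq0$. Color a part red if $N^\top\chi$ has the same value on it as on $P_1$, and blue otherwise. Both colors occur.

For consecutive parts of a cycle chain, the minor $(G|P_{\le i+1})/P_{<i}$ is bridgeless and has a two-dimensional cycle space. It is therefore either a theta graph (three internally disjoint paths with common ends) or two cycles sharing at most one vertex. In the second case the two cycles are $P_i$ and $P_{i+1}$, and exchanging them gives another cycle chain.

Suppose no cycle chain with these parts has consecutive parts of different colors forming a theta graph. Successive exchanges can then bring all red parts to the front, so $\beta(E_{\rm red})$ equals the number of red parts. The same holds for blue. Thus $\beta(E_{\rm red})+\beta(E_{\rm blue})=\beta(E)$, and every circulation is the sum of a red one and a blue one. No cycle can then contain both colors. This is impossible, because any two edges of a 2-connected graph lie on a common cycle.

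Some cycle chain with the same parts therefore has a red part and a blue part that are consecutive and form a theta graph. Theta graphs are series–parallel, so merging these parts gives a chain $\mathcal P'$. Now $\mathcal I(G)\subseteq K(\mathcal P')\subseteq K(\mathcal P)$ and $\chi\notin K(\mathcal P')$. Hence $K(\mathcal P')=\mathcal I(G)$. □

The device in Step 1 of contracting edges to reach a factor-critical graph comes from Frank's theory of even ears [8]. Its connection with alternating forms appears, in characteristic two, in [12].

**Corollary 3.2** (Hamiltonian and matching-covered graphs)**.** *Every Hamiltonian graph is floor-sharp. So is every connected graph in which each edge lies in a perfect matching.*

*Proof.* The unit circulation on a $k$-cycle has rank $k-1$ for odd $k$ and rank $k-2$ for even $k$. A Hamiltonian cycle therefore gives $\xi\le1$.

A matching-covered graph other than $K_2$ is 2-connected and can be built from one edge by adding odd ears [10, §5.4]. Contract that edge. By (E3), the contracted graph has a circulation of rank $n-2$. Any lift to $G$ has rank at least $n-2$, so again $\xi\le1$. □

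*Remark 3.3* (The closure is necessary). Join vertices $s,t$ by the paths $s\,p\,t$, $s\,q\,t$ and $s\,x\,y\,t$. This graph has six vertices and a 5-cycle, so $\mathcal I^\perp=\mathbf 1^\perp$ and $\xi\le1$. Let $j_1,j_2,j_3$ be the currents along the three paths, so that $j_1+j_2+j_3=0$. Then

$$(Jv)_p=j_1(v_t-v_s),\qquad(Jv)_q=j_2(v_t-v_s),\qquad(Jv)_x=j_3(v_y-v_s).$$

If the first two values are $1$ and $-1$, then $j_3=0$. So $\delta_p-\delta_q+\delta_x-\delta_y$ lies in the closure of $\mathcal C(G)$ but not in $\mathcal C(G)$.

## 4. A Pfaffian Obstruction and the Exact Ratio One Ninth

On $K_4$, put

$$\alpha_{12}=\alpha_{13}=\alpha_{14}=1,\qquad\alpha_{23}=\alpha_{24}=\alpha_{34}=-1.$$

Let $(G_{10},f_{10})$ be associated with the network in which all six edges have these targets. Let $(G_9,f_9)$ be associated with the network in which the edge $34$ is free instead.

**Theorem 4.1** (Failure of the immune floor at excess two)**.**

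(a) Exact gap. *On $G_{10}$, we have $\sigma^2_{\rm imm}(f_{10})=0$ and $\sigma_*^2(f_{10})=\frac19\sigma^2(f_{10},L)$.*

(b) A gap without immunity. *The graph $G_9$ has $\mathcal I(G_9)=\operatorname{span}(\mathbf 1)$, yet $\sigma_*^2(f_9)\ge\frac1{45}\sigma^2(f_9,L)$.*

(c) Sharp threshold. *Both graphs have excess two. For every $w$ and $\pi$, each has a non-empty open set of observables for which (1) is strict.*

*Proof of (a).* The graph $G_{10}$ is bipartite, with the subdivision vertices as one color class. Since $\sum_e\alpha_e=0$, (E2) gives $D_\pi f_{10}\in\mathcal I(G_{10})^\perp$, so the floor is zero. By (3), $\sigma^2(f_{10},L)=6$. It remains to show that $\inf_{a\in\mathcal A(K_4)}|a-\alpha|^2=2/3$.

For a circulation $J$ and a potential $v$ on $K_4$, write $v_{ik}=v_k-v_i$ and set

$$x=(J_{12}J_{34},\ J_{13}J_{42},\ J_{14}J_{23}),\qquad y=(v_{12}v_{34},\ v_{13}v_{42},\ v_{14}v_{23}).$$

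The sum of the $x_k$ is the Pfaffian of the singular matrix $J$, so it is zero. The sum of the $y_k$ is identically zero. The number $p_k=x_ky_k$ is the product of the two energies on the $k$th perfect matching. Since $p_3=(x_1+x_2)(y_1+y_2)$,

$$(p_3-p_1-p_2)^2-4p_1p_2=(x_1y_2-x_2y_1)^2\ \ge\ 0.\tag{4}$$

If $a_e\alpha_e\le0$ for some $e$, then $|a-\alpha|^2\ge1$. Otherwise $p_k=-r_k^2$ with $r_k>0$, and the left side of (4) equals

$$-(r_1+r_2+r_3)(-r_1+r_2+r_3)(r_1-r_2+r_3)(r_1+r_2-r_3).$$

Number the matchings so that $r_1\ge r_2\ge r_3$. Then (4) forces $r_1\ge r_2+r_3$.

A matching whose energies have absolute values $b,c$ with $bc=r^2$ contributes

$$(b-1)^2+(c-1)^2=(b+c-1)^2+1-2r^2$$

to $|a-\alpha|^2$. This is always at least $1-2r^2$. Since $b+c\ge2r$, it is at least $2(1-r)^2$ when $r\ge\frac12$. There are three cases.

- If $r_2<\frac12$, the last two matchings together contribute more than $1$.
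- If $r_3<\frac12\le r_2$, the total is at least $(r_1-r_2)^2+1-2r_3^2\ge1-r_3^2>\frac34$.
- If $r_3\ge\frac12$, the total is at least $2\sum_k(1-r_k)^2$. Since $(r_1-1)+(1-r_2)+(1-r_3)\ge1$, Cauchy–Schwarz bounds this below by $\frac23$.

For the matching upper bound, take

$$(a_{13},a_{14},a_{34})=\tfrac23(1,1,-2),\qquad(a_{12},a_{23},a_{24})=\tfrac23(2,-1,-1).$$

The first triple lives on a triangle. The second lives on the three parallel edges left after contracting that triangle. Both have sum zero, so $a\in\overline{\mathcal A}(K_4)$ by Theorem 2.1(b) and (c). Every coordinate differs from its target by $\frac13$, so $|a-\alpha|^2=\frac23$.

*Proof of (b).* The first claim follows from Theorem 2.1(d) and (E2). For $a\in\mathcal A(K_4)$, the six errors $a_e-\alpha_e$ sum to zero. Hence the squared error on $34$ is at most five times the sum of the other five squared errors. By (3) and part (a), $\sigma_*^2(f_9)\ge\frac16\cdot\frac23=\frac19$, while $\sigma^2(f_9,L)=5$.

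*Proof of (c).* The graph $G_{10}$ contains an 8-cycle and $G_9$ contains a 7-cycle. Each gives a circulation of rank six, so $\xi(G_{10})\le4-2$ and $\xi(G_9)\le3-1$. Theorem 3.1 rules out smaller values. The last claim follows from Theorem 2.1(a), because failure of density does not depend on $w,\pi$, and both distances are continuous in $f$. □

## 5. Networks Enforcing Ratio and Reciprocal Constraints

We now use reality conditions like (4) to impose equations on potentials. Since (3) is an infimum, these equations must also survive when potentials collide or escape to infinity.

A *gadget* is a connected graph with non-zero rational targets on all edges and an ordered list of *terminal* vertices. A *state* consists of a potential and a flow that is conserved at every non-terminal vertex. Its *cost* is $\sum_e(a_e-\alpha_e)^2$, and it is *exact* if the cost is zero. An invertible affine change of the potential, with the inverse scaling of the flow, preserves all energies.

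We use the same letter for a vertex and its potential. When the energies at a non-terminal vertex $x$ are non-zero, its neighbors have potentials different from $x$, and conservation reads

$$\sum_{y\sim x}\frac{a_{xy}}{x-y}=0.\tag{5}$$

Three terminals with distinct potentials can be normalized to $(0,1,s)$, where $s=(t_3-t_1)/(t_2-t_1)$ is their *ratio*. A three-terminal gadget *accepts* $s$ if it has an exact state with ratio $s$. It *rejects* $s\in\mathbb R\cup\{\infty\}$ if no sequence of states with distinct terminal potentials has ratio tending to $s$ and cost tending to zero.

For rational $s_0\notin\{0,1\}$ and sufficiently small rational $\varepsilon\ne0$, put $y_0=s_0+\varepsilon$. The *test* $T(s_0,\varepsilon)$ is a star whose three leaves are the terminals, with respective targets

$$p=\frac{y_0^2}{s_0},\qquad r=\frac{(1-y_0)^2}{1-s_0},\qquad q=\frac{\varepsilon^2}{s_0(s_0-1)}.$$

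**Lemma 5.1** (Tests)**.**

(a) *The test rejects every point of an open* forbidden interval *with endpoints $s_0$ and $s_0+4\varepsilon+O(\varepsilon^2)$, locally uniformly in $s_0$. It accepts every other point of $\mathbb R\setminus\{0,1\}$, with exact states that can be chosen continuously in $s$.*

(b) *Along states with terminals $(0,1,s)$, $s\to s_0$, and cost tending to zero, the potential of the center tends to $y_0$.*

(c) *In every state of sufficiently small cost, the current at the third terminal has absolute value at most $C/d$ whenever $0<d\le\min(|t_3-t_1|,|t_3-t_2|)$. The constant $C$ depends only on the test.*

*Proof.* The targets are the residues of $(y-y_0)^2/\bigl(y(y-1)(y-s_0)\bigr)$, so $p+q+r=1$. Put $\tau=s-s_0$ and $Y=y-y_0$. After clearing denominators, equation (5) at the center of an exact state becomes

$$Y^2-\tau(1-q)Y-\tau m=0,\qquad m=(1-q)y_0-p=-\varepsilon+O(\varepsilon^2).$$

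No root $y$ equals $0$, $1$ or $s$, because the targets are non-zero. The discriminant is $\tau\bigl((1-q)^2\tau+4m\bigr)$. It is negative exactly when $\tau$ lies strictly between $0$ and $-4m/(1-q)^2$. Elsewhere the larger root gives a continuous family of exact states.

In a state of small cost, the center is a real root of a quadratic whose coefficients are close to these. A negative discriminant persists under small perturbations, which proves (a). At $\tau=0$ the quadratic is $Y^2$, which proves (b).

For (c), if $|y-t_3|\ge d/2$, the current is at most $2|a_3|/d$. Otherwise $|y-t_1|$ and $|y-t_2|$ are both at least $d/2$, and conservation bounds the current by $2(|a_1|+|a_2|)/d$. □

By part (a), every real $s\notin\{0,1\}$ lies in arbitrarily short forbidden intervals. Every rational $s\notin\{0,1\}$ is also the left endpoint, and the right endpoint, of arbitrarily short forbidden intervals.

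**Theorem 5.2** (Robust constraints)**.**

(a) Ratio constraints. *Let $S\subset\mathbb R\setminus\{0,1\}$ be a finite non-empty union of compact intervals with rational endpoints, single points being allowed. Some three-terminal gadget $\Gamma_S$ accepts every point of $S$ and rejects every other point of $\mathbb R\cup\{\infty\}$.*

(b) A reciprocal constraint. *There are $\theta>0$ and a five-terminal gadget $\Gamma_{\rm rec}$ with the following property. Let $t=(0,1,\frac12+\tau_1,\frac12+\tau_2,\frac12+\tau_3)$ with $0<|\tau_i|<\theta$. If*

$$\frac1{\tau_1}+\frac1{\tau_2}+\frac1{\tau_3}=0,\tag{6}$$

*then there is an exact state with terminal potentials $t$. Conversely, (6) holds whenever some sequence of states has terminal potentials tending to $t$ and cost tending to zero.*

*In both gadgets, no two terminals are adjacent, and every other vertex is adjacent to at least two terminals.*

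*Proof.* We use the following implication, for $k\in\{1,2\}$ and $0<\eta\le1$:

$$\Bigl|\frac kx+\frac1{x-1}\Bigr|\le\frac{\eta}{\min(|x|,|x-1|)}\quad\Longrightarrow\quad\Bigl|x-\frac k{k+1}\Bigr|\le\eta.\tag{7}$$

To verify it, put $\rho=|x-k/(k+1)|$ and multiply by $|x(x-1)|$. This gives $(k+1)\rho\le\eta(\rho+1)$.

*Proof of (a).* The main step is to construct, for any compact $K\subset\mathbb R\setminus\{0,1\}$, a *barrier*: a gadget that accepts every point of $K$ and rejects $\infty$.

Put

$$\Phi(x,s)=\frac1x+\frac1{x-1}+\frac1{x-s}.$$

This function decreases strictly in $x$ between its poles and has two simple zeros. Let $x(s)$ be the smaller one, which is continuous in $s$. Wherever $\Phi$ is defined, it equals $1/(x-s)$ when $x=\frac12$, and it equals $1/(x-1)-1/x$ when $x=2s/3$. Neither is zero. By compactness there is $\delta>0$ such that $x\notin\{0,1,s,\frac12,\frac23s\}$ throughout

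$$R=\{(x,s):s\in K,\ |x-x(s)|\le\delta\}.$$

Choose a test whose forbidden interval $U_1$ contains $\frac12$ and misses all values of $x$ on $R$. Choose another whose forbidden interval $U_2$ contains $\frac23$ and misses all values of $x/s$ on $R$.

The barrier has a non-terminal *hub* $x$, joined to each of the terminals $0,1,s$ by an edge with a large integer target $M$. Attach the first test to $(0,1,x)$ and the second to $(0,s,x)$.

On $R$, both tests have continuous families of exact states. Equation (5) at the hub takes the form $M\Phi+\Psi=0$, where $\Psi$ is continuous on $R$ and independent of $M$. The values $\Phi(x(s)\pm\delta,s)$ have opposite signs and are bounded away from zero on $K$. For large $M$, the intermediate value theorem gives an exact state for every $s\in K$.

Suppose now that a sequence of states has $|s|\to\infty$ and cost tending to zero. Put $d=\min(|x|,|x-1|,|x-s|)$. Eventually the three hub–terminal energies are within $\frac12$ of $M$, so $d>0$. Lemma 5.1(c) and (5) give

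$$|\Phi(x,s)|\le\frac{C'}{Md},$$

where $C'$ depends only on the two tests. Put $\eta=2C'/M$. Take $M$ so large that $\eta\le1$, $[\frac12-\eta,\frac12+\eta]\subset U_1$ and $[\frac23-\eta,\frac23+\eta]\subset U_2$. After passing to a subsequence, there are two cases.

- *The hub potential is bounded.* Then $1/(x-s)=o(1/d)$, and eventually $d=\min(|x|,|x-1|)$. By (7) with $k=1$, eventually $|x-\frac12|\le\eta$.
- *The hub potential satisfies $|x|\to\infty$.* Then $1/(x-1)=1/x+o(1/d)$ and $d=(1+o(1))\min(|x|,|x-s|)$. By (7) with $k=2$, applied to $x/s$, eventually $|x/s-\frac23|\le\eta$.

In either case, the ratio of one test accumulates at a point that this test rejects. This contradiction establishes the barrier.

Permuting the terminals replaces the ratio $s$ by $1/s$ or by $1/(1-s)$. We therefore obtain three barriers that all accept $S$ and reject $\infty$, $0$ and $1$ respectively. The set of rejected points of a gadget is open, so these barriers reject neighborhoods of those three points.

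At each endpoint of each component of $S$, add a test forbidding a short adjacent interval outside $S$. For a one-point component, do this on both sides. The points outside $S$ that are not yet rejected lie in a compact subset of $\mathbb R\setminus(S\cup\{0,1\})$. Cover that set by finitely many forbidden intervals disjoint from $S$, and add the corresponding tests. Let $\Gamma_S$ be the union of all these gadgets on the same three terminals. Costs add under this union, so $\Gamma_S$ has the required properties.

*Proof of (b).* Fix a small rational $\varepsilon>0$. Choose $\theta>0$ so that the forbidden intervals of $T(\frac12,\varepsilon)$ and $T(\frac12,-\varepsilon)$ together cover $\{x:0<|x-\frac12|\le2\theta\}$. Join a hub $x$ to the terminals $0,1$ with a large integer target $M$, and to the other three terminals with target $1$. Attach both tests to $(0,1,x)$.

At $x=\frac12$, the tests have exact states with centers $\frac12\pm\varepsilon$. Both have $q=-4\varepsilon^2$, so their terms in (5) at the hub cancel. The two terms with target $M$ also cancel. What remains is (6). This proves the first assertion.

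For the converse, normalize the first two terminal potentials to $0,1$ along the sequence. Consider a late term, and suppose $|x-\frac12|>2\theta$. Put $d=\min(|x|,|x-1|)$. The hub is at distance at least $\frac12|x-\frac12|$ from each of the last three terminals, and

$$d\le|x-\tfrac12|+\tfrac12\le\Bigl(1+\frac1{4\theta}\Bigr)|x-\tfrac12|.$$

The currents on those three edges are therefore $O(1/d)$. So are the test currents, by Lemma 5.1(c). Hence $|1/x+1/(x-1)|\le C'/(Md)$, with $C'$ depending only on $\varepsilon$ and $\theta$. For sufficiently large $M$, (7) contradicts $|x-\frac12|>2\theta$.

Thus eventually $|x-\frac12|\le2\theta$, and the two tests force $x\to\frac12$. By Lemma 5.1(b), their centers tend to $\frac12\pm\varepsilon$. Passing to the limit in (5) at the hub gives (6). □

## 6. Constant-Gap NP-Hardness and Completeness for the Existential Theory of the Reals

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of a system of integer polynomial equations and inequalities. We use two known hard problems.

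- It is NP-hard to distinguish satisfiable 3-CNF formulas, with three distinct variables per clause, from formulas in which every assignment violates at least one tenth of the clauses [9].
- It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[\frac12,2]$. This is the problem ETR-INV of [1].

Say that $f$ is *collapsible* if $\sigma^2(f,L+\gamma D_\pi^{-1}J)\to0$ as $\gamma\to\infty$ for some single circulation $J$.

**Theorem 6.1** (Hardness of the true floor)**.** *Consider inputs consisting of a 2-connected non-bipartite graph, with unit conductances and uniform $\pi$, and a non-zero rational observable $f$ of mean zero. The immune floor is zero for every such input.*

(a) Constant gap. *There is an absolute constant $c>0$ for which it is NP-hard to distinguish collapsible observables from those satisfying*

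$$\sigma^2(f,L+D_\pi^{-1}J)\ \ge\ c\,\sigma^2(f,L)\qquad\text{for every }J\in\mathcal Z_1(G).$$

(b) Exact complexity. *Deciding whether $\sigma_*^2(f)=0$ is $\exists\mathbb R$-complete. So is deciding whether $f$ is collapsible.*

*Proof.* Both reductions use the same assembly. Take a set of terminals containing two reference terminals $o,\iota$. Attach copies of gadgets from a fixed finite list, each to a tuple of distinct terminals. Every terminal will share a gadget with $o$. Finally add a cycle of free edges through all terminals.

The resulting graph is simple and 2-connected, by the last sentence of Theorem 5.2. Its edges with targets form a connected spanning subgraph. We therefore have a network, and Theorem 2.1(d) produces an input of the required kind in polynomial time.

A circulation and a potential on this network restrict to a state of each gadget. Conversely, take gadget states that agree on the terminal potentials. Their net outflows at the terminals sum to zero, so a flow on the free cycle balances them. By (3),

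$$\sigma_*^2(f)=\text{the infimum of the total cost over compatible gadget states.}\tag{8}$$

We may restrict this infimum to distinct terminal potentials, by perturbing potentials while keeping currents fixed. If compatible exact states exist, then $f$ is collapsible by Theorem 2.1(a) and (d).

*Proof of (a).* Take a formula with $m$ clauses in which every variable occurs. Introduce a terminal $x_i$ for each variable and a terminal $y_C$ for each clause. Normalize $(o,\iota)=(0,1)$. Encode false and true by $2$ and $3$. Label the seven satisfying assignments of each clause by the elements of $\Pi=\{5,7,11,13,17,19,23\}$.

Each clause $C$ receives its own seven ratio gadgets:

- one on $(o,\iota,y_C)$, with $S=\Pi$;
- for each of its variables, one on $(o,\iota,x_i)$, with $S=\{2,3\}$;
- for each of its variables, one on $(o,x_i,y_C)$, where $S$ consists of the quotients $p/b$ such that the assignment labeled $p$ gives $x_i$ the value $b$.

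Only finitely many gadget types occur, so $\sigma^2(f,L)\le C_0m$ for an absolute constant $C_0$. A satisfying assignment gives compatible exact states.

The fourteen quotients $p/b$, with $p\in\Pi$ and $b\in\{2,3\}$, are distinct. Hence there is $\varepsilon_0>0$ with the following property. If all seven ratios of a clause lie within $\varepsilon_0$ of their allowed sets, then rounding its variables to the nearer of $2,3$ satisfies the clause.

By Theorem 5.2(a) and compactness of $\mathbb R\cup\{\infty\}$, there is $c_0>0$ such that, for each gadget type, a state with distinct terminal potentials and cost below $c_0$ has ratio within $\varepsilon_0$ of the allowed set. Every clause violated by the rounded assignment therefore costs at least $c_0$.

If every assignment violates at least $m/10$ clauses, (8) gives $\sigma_*^2(f)\ge c_0m/10$. Take $c=c_0/(10C_0)$.

*Proof of (b): hardness.* Fix an integer $R>3$ with $3/(2R)<\theta$, and normalize $(o,\iota)=(-R,R)$. Ratio gadgets provide two kinds of constraints.

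- A gadget on $(o,\iota,t)$ confines $t$ to a rational point or to a compact interval with rational endpoints in $[-3,3]$.
- A gadget on $(t_1,t_2,t_3)$ with $S=\{-1\}$ makes $t_3$ the reflection $2t_1-t_2$. With $S=\{\frac12\}$, it makes $t_3$ the midpoint of $t_1,t_2$. In both cases an exact state exists when the relation holds and $t_1\ne t_2$.

Given an instance of ETR-INV, introduce terminals confined to the constants $0$, $\frac12$ and $-1$. Introduce one terminal confined to $[\frac12,2]$ for each variable. All auxiliary terminals below are new for each occurrence and are confined to $[-3,3]$. Encode the equations as follows.

- For $x=1$, confine $x$ to $\{1\}$.
- For $x+y=z$, obtain $-y$ by reflecting $y$ in $0$. Require one auxiliary terminal to be both the midpoint of $0,x$ and the midpoint of $z,-y$.
- For $xy=1$, reflect $x$ in $0$ and then in $\frac12$ to obtain $1+x$. Obtain $1+y$ in the same way. Attach $\Gamma_{\rm rec}$ to $(o,\iota,1+x,1+y,-1)$. After affine normalization, (6) becomes
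$$\frac1{1+x}+\frac1{1+y}-1=0,$$
which is equivalent to $xy=1$.

In a solution of the instance, every reflection and midpoint has $t_1\ne t_2$, since the variables are positive. Thus compatible exact states exist, $f$ is collapsible, and $\sigma_*^2(f)=0$.

Conversely, suppose $\sigma_*^2(f)=0$. By (8), choose compatible states with distinct terminal potentials and total cost tending to zero. The confinement gadgets give a subsequence along which all terminal potentials converge to points in their required ranges. Each reflection or midpoint gadget satisfies $t_3-t_1=s(t_2-t_1)$ with $s\to-1$ or $s\to\frac12$, so its relation holds in the limit.

The last three terminals of each reciprocal gadget therefore tend to $1+x$, $1+y$ and $-1$. These limits are non-zero, and after division by $2R$ they have absolute value less than $\theta$. Theorem 5.2(b) gives $xy=1$. The limiting variables solve the instance. This proves hardness of both decision problems.

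*Proof of (b): membership.* Collapsibility is the existential statement that $Jv=g$ for some $J\in\mathcal Z_1(G)$ and $v\in\mathbb R^V$, where $g=D_\pi f$.

For the other problem, let $\mu=\inf_{J,v}|Jv-g|^2$, so that $\sigma_*^2(f)=0$ exactly when $\mu=0$. Write $J$ in an integer cycle basis, and let $\ell$ be the input length. The interval $(\mu,\infty)$ is defined by

$$\exists J,v:\quad|Jv-g|^2<t,\tag{9}$$

a formula with one polynomial of degree four. Quantifier elimination [3, Theorem 14.16] describes this interval by integer polynomials in $t$ whose coefficients have bit length at most $2^{\operatorname{poly}(\ell)}$.

The endpoint $\mu$ is a root of a non-zero one of these polynomials. By Cauchy's root bound, either $\mu=0$ or $\mu>2^{-2^k}$, for a suitable $k=\operatorname{poly}(\ell)$. Thus $\mu=0$ if and only if (9) holds at $t=2^{-2^k}$. This value is defined from $\frac12$ by $k$ squaring equations, so the resulting existential formula has polynomial size. □

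## 7. Open Questions

1. *The largest gap.* Determine the supremum of
$$\frac{\sigma_*^2(f)-\sigma_{\rm imm}^2(f)}{\sigma^2(f,L)-\sigma_{\rm imm}^2(f)}$$
over all weighted graphs and observables for which the denominator is positive. Theorem 4.1 shows that it is at least $1/9$. We do not know whether it is less than $1$.
2. *Recognizing floor-sharp graphs.* Theorem 3.1 gives a sufficient condition, and Theorem 6.1 concerns an individual observable. What is the complexity of deciding whether a given graph is floor-sharp?
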